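# NECESSARY AND SUFFICIENT CONDITIONS FOR THE LOCAL BOOTSTRAP OF KERNEL ESTIMATORS WITH POSSIBLY INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local bootstrap, with resampling width $b\to0$, for a kernel estimator, with bandwidth $h$, of a conditional expectation of a stationary time series at a fixed point. Neither a finite variance nor a limit law is assumed. The standing assumptions are a strong mixing rate, a twice continuously differentiable design density and regression function, a continuity condition on the conditional error law, a bound on repeated visits to small windows, a Lipschitz product kernel, and a bandwidth at which the bias does not dominate. The decisive property of the conditional error $\varepsilon$ is that $aE(|\varepsilon|-a)_+=O(E\min(\varepsilon^2,a^2))$ as $a\to\infty$. It holds under finite variance, in every stable domain of attraction of index greater than one, and for some laws in no domain of attraction. When it holds, the bootstrap is consistent in Kolmogorov distance if $b/h\to\infty$ and, for kernels positive at the origin, only then. When it fails and $h$ is nonincreasing, the bootstrap is inconsistent for some $b$ with $b/h\to\infty$.

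*Key words and phrases:* Resampling, heavy tails, oversmoothing, stochastic compactness, strong mixing.

## 1. Introduction

Consider a strictly stationary real time series $\{X_t\}$, a Borel function $\phi$ and lags $0\le i_1<\dots<i_m$. Put $Y_t=(X_{t-i_1},\dots,X_{t-i_m})$ and $Z_t=\phi(X_{t+1})$, and label the observed pairs $(Y_t,Z_t)$ by $t=1,\dots,T$. The conditional expectation $g(y)=E(Z_t\mid Y_t=y)$ is estimated by

$$\hat g_h(y)=\frac1{W_h(y)}\sum_{t=1}^TK\Big(\frac{y-Y_t}h\Big)Z_t,\qquad W_h(y)=\sum_{t=1}^TK\Big(\frac{y-Y_t}h\Big).\tag{1.1}$$

A confidence interval at a point $x$ requires the law of $\hat g_h(x)-g(x)$. Extending a proposal of Shi (1991), Paparoditis and Politis (2000) approximate this law by keeping the $Y_j$ fixed and drawing each new response from those $Z_t$ whose regressor lies within a distance $b$ of $Y_j$. No model is fitted. Their Theorem 2.1 asserts consistency of this *local bootstrap* for strongly mixing series. It assumes more than eight moments and asymptotic normality of $\hat g_h(x)$. At the usual bandwidth $h\asymp T^{-1/(m+4)}$, it also requires a twice differentiable kernel and $b\asymp T^{-\delta}$ with $\delta<1/(m+2)^2$.

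Related work on bootstrapping kernel smoothers also rests on Gaussian approximation. Neumann and Kreiss (1998) and Franke *et al.* (2002) treat nonparametric autoregressions, and Krebs (2018) treats ergodic functional data with martingale difference errors. The use of an oversmoothed pilot estimate is familiar from Härdle and Marron (1991). For independent data with four conditional moments, Cavaliere *et al.* (2026) describe the failure of a wild bootstrap with $b=h$ and repair it by prepivoting. Hall *et al.* (2002) study local least squares for heavy-tailed time series, where the tails affect even the rate of convergence.

For the mean of independent observations, the ordinary bootstrap fails in non-Gaussian stable domains of attraction (Athreya (1987), Knight (1989)). A smaller resample size repairs it; see Arcones and Giné (1989) and, for related general results, del Barrio *et al.* (2002). Our starting point is that the local bootstrap has this remedy built in. It draws about $Th^m$ relevant responses from a pool of about $Tb^m$, so oversmoothing should handle heavy tails as well as bias.

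We prove that it does, and we find exactly how far this goes. Under the smoothness, dependence, kernel and bandwidth assumptions (B1)–(B6) below, and for nonincreasing $h$, the unmodified local bootstrap is consistent for all $b\to0$ with $b/h\to\infty$ if and only if the conditional error law satisfies the tail condition (C). Under (C), and if $K(0)>0$, no other sequence $b\to0$ gives consistency. The user needs to know neither a tail index nor a rate of convergence. We are not aware of an earlier characterization of this kind for kernel regression, even with independent data.

The assumptions and the theorem are in Section 2, followed by examples in Section 3 and concluding comments in Section 4. Section 5 gives the proofs.

## 2. Assumptions and bootstrap consistency

Only the stationary sequence of pairs $\{(Y_t,Z_t),t\in\mathbb Z\}$ matters, so exogenous regressors are also covered. Let $\alpha(j)$ be its strong mixing coefficient. In the setting of Section 1, this is at most the coefficient of $\{X_t\}$ at lag $j-i_m-1$. Write $Q_r(y)=y+[-r,r]^m$ for the cube of radius $r$, and $Q_r=Q_r(x)$. Let $\varepsilon_t=Z_t-g(Y_t)$, and let $P_y,E_y$ refer to a fixed version of the conditional law of $\varepsilon=\varepsilon_0$ given $Y_0=y$.

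**(B1)** On a cube $\mathcal U$ centred at $x$, $Y_0$ has a positive density $f$, and $f$ and $g$ are twice continuously differentiable. For $y\in\mathcal U$ we have $E_y|\varepsilon|<\infty$ and $E_y\varepsilon=0$. Also, $P_x(\varepsilon\ne0)>0$.

The place of the variance is taken by

$$D(a)=E_x\min(\varepsilon^2/a^2,1),\qquad a>0.$$

For large $v$, let $a(v)$ be the unique solution of $vD(a)=1$. Always $a(v)\ge c\sqrt v$ for some $c>0$, and $a(v)\sim(vE_x\varepsilon^2)^{1/2}$ when the variance is finite. The next assumption concerns continuity of the error law at $x$.

**(B2)** The functions $\chi_y(u)=E_ye^{iu\varepsilon}$ satisfy $\chi_y(u)-\chi_x(u)=o(D(1/|u|))$ as $(y,u)\to(x,0)$, $u\neq0$.

By Taylor's formula, (B2) holds if $\varepsilon^2$ is uniformly integrable under the $P_y$ and $E_y\varepsilon^2$ is continuous at $x$. Cases with infinite variance appear in Section 3.

To limit repeated visits to a small window, define

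$$e_t(Q,a)=1\{Y_t\in Q\}\min\Big(\frac{1+|\varepsilon_t|}a,1\Big),\qquad \psi_l(r)=\sup\frac{E[e_0(Q,a)e_l(Q,a)]}{r^mD(a)},$$

where the supremum is over $a\ge1$ and cubes $Q\subset\mathcal U$ of radius $r$.

**(B3)** For each $l\ge1$, $\psi_l(r)\to0$ as $r\to0$. For some $l_0$ and $C$, $\psi_l(r)\le Cr^m$ for all $l\ge l_0$ and all $r$.

The kernel and the nonrandom sequences $h=h_T$ and $b=b_T$ are subject to the following.

**(B4)** $K(u)=\prod_{j=1}^mK_j(u_j)$, where each $K_j$ is a symmetric Lipschitz density on $\mathbb R$ vanishing outside $[-1,1]$.

**(B5)** $h\to0$, $b\to0$, $n:=Th^m\to\infty$ and $nh^2=O(a(n))$.

The last requirement keeps the bias within the order $a(n)/n$ of the random error. It holds whenever $Th^{m+4}=O(1)$.

**(B6)** One of the following holds.

a) $n\,\alpha(\lceil\delta h^{-m}\rceil)\to0$ for every $\delta>0$.

b) For some $s>2$, $\sup_{y\in\mathcal U}E_y|\varepsilon|^s<\infty$ and $\alpha(j)=o(j^{-(2s-2)/(s-2)})$.

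Alternative a) involves no moments. If $Th^{m+4}=O(1)$, it follows from $\alpha(j)=o(j^{-4/m})$.

The tail condition, which is not among the standing assumptions, is

$$\limsup_{a\to\infty}\frac{a\,E_x(|\varepsilon|-a)_+}{E_x\min(\varepsilon^2,a^2)}<\infty.\tag{C}$$

It holds if the variance is finite and, more generally, in the domain of attraction of the normal law. By Karamata's theorem, it holds if $P_x(|\varepsilon|>a)$ varies regularly with index less than $-1$. It strengthens the stochastic compactness condition of Feller (1967) so as to allow centring at the mean.

We now define the bootstrap. Given the data, draw independent indices $I_j$ with

$$P^*(I_j=t)=K\Big(\frac{Y_j-Y_t}b\Big)\Big/W_b(Y_j),\qquad t=1,\dots,T.$$

Let $\hat g_h^*$ be (1.1) computed from the pairs $(Y_j,Z_{I_j})$. The error of the approximation is

$$d_T=\sup_z\big|P^*(\hat g^*_h(x)-\hat g_b(x)\le z)-P(\hat g_h(x)-g(x)\le z)\big|.$$

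We set $\hat g_h(x)=0$ if $W_h(x)=0$, and $d_T=1$ if a vanishing denominator leaves the bootstrap statistic undefined. Multiplying both statistics by $\sqrt{Th^m}$ does not change $d_T$, so this is the distance used by Paparoditis and Politis (2000).

**THEOREM 2.1.** *Assume* (B1)–(B6).

i) *If* (C) *holds and $b/h\to\infty$, then $d_T\to0$ in probability. Moreover, $n(\hat g_h(x)-g(x))/a(n)$ is tight, and each of its subsequential limit laws has a density.*

ii) *If* (C) *holds, $K(0)>0$ and $d_T\to0$ in probability, then $b/h\to\infty$.*

iii) *If* (C) *fails and $h$ is nonincreasing, then there is a sequence $b\to0$ with $b/h\to\infty$ for which $d_T$ does not tend to zero in probability.*

**COROLLARY 2.1.** *Let $q_p^*$ be the $p$-quantile of $\hat g_h^*(x)-\hat g_b(x)$ under $P^*$. Under the conditions of part* i), *for $0<p<1/2$,*

$$P\big(\hat g_h(x)-q^*_{1-p}\le g(x)\le\hat g_h(x)-q_p^*\big)\to1-2p.$$

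*Remark 2.1.* If the conditional variance is positive, $b\to0$ and $Th^{m+4}=O(1)$, then assumptions (A1)–(A5) and (A7) ii) of Paparoditis and Politis (2000) imply (B1)–(B6) and (C). Their kernel, bandwidth and differentiability conditions give (B1), (B4) and (B5). The rest is checked as follows.

They assume that $E|Z_0|^s<\infty$ for some $s>8$ and that $Y_0$ has a bounded Lipschitz density given $X_1$. Hence $E_y|\varepsilon|^s$ is bounded and $E_y\varepsilon^2$ is continuous near $x$, which gives (B2) and (C). Their mixing condition $\sum_{j\ge k}\alpha(j)^{1-2/s}=O(1/k)$ gives $\alpha(j)=O(j^{-2s/(s-2)})$, and so (B6) b).

They also bound the density of $(Y_0,Y_l)$ given $(X_1,X_{l+1})$. For $l>i_m+1$ this yields $E[e_0e_l]\le Cr^{2m}/a^2$, and so $\psi_l(r)\le Cr^m$. At smaller lags variables may coincide, and their condition must be read as referring to the distinct ones. It then gives $P(Y_0,Y_l\in Q)=o(r^m)$ uniformly in $Q$, and Hölder's inequality gives $\psi_l(r)\to0$.

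Their asymptotic normality assumption (A6) and their smooth kernel assumption (A7) i) are not needed. We keep differentiability of $f$ and $g$ in the undersmoothed case too, where they do not list it. Without it, $Th^{m+4}\to0$ need not make the bias negligible.

*Remark 2.2.* Assume (C) and $K(0)>0$. For $h\asymp T^{-1/(m+4)}$ and $b\asymp T^{-\delta}$ with $\delta>0$, the exact range of consistency is $\delta<1/(m+4)$, in place of $\delta<1/(m+2)^2$. Part ii) also shows that the undersmoothed case of the earlier theorem needs the additional hypothesis $b/h\to\infty$. For $m=1$ its conditions allow $b=h=T^{-1/4}$, and the bootstrap is then inconsistent.

## 3. Examples

*Example 1.* Let $m=1$, $Y_t=X_t$, $Z_t=X_{t+1}$ and

$$X_{t+1}=g(X_t)+\sigma(X_t)\xi_{t+1}.$$

Here $g$ is bounded and twice continuously differentiable, and $\sigma$ is continuous and bounded away from zero and infinity. The $\xi_t$ are i.i.d. with mean zero and a positive bounded density $p$ having two bounded continuous derivatives.

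Doeblin's condition holds, so the stationary solution is geometrically mixing. Its density $f(y)=E[p((y-g(X_0))/\sigma(X_0))/\sigma(X_0)]$ satisfies (B1). Conditions (B5) and (B6) a) hold if $h=O(T^{-1/5})$, $Th\to\infty$ and $b\to0$.

The transition density is bounded, and $\xi_{t+1}$ is independent of the past. Successive conditioning and the Cauchy–Schwarz inequality give $E[e_0e_l]\le Cr^2D(a)$ for $l\ge2$ and $E[e_0e_1]\le Cr^{3/2}D(a)$. This proves (B3).

Condition (B2) is trivial for constant $\sigma$. For general $\sigma$ it follows from (C). Indeed, $\chi_y(u)=\chi_x(u\sigma(y)/\sigma(x))$, and (C) gives

$$|u\chi_x'(u)|\le E_x\min(u^2\varepsilon^2,2|u\varepsilon|)\le CD(1/|u|),\qquad 0<|u|\le1.$$

Thus, with the Epanechnikov kernel, $b/h\to\infty$ is necessary and sufficient for consistency under Student innovations with any $\nu>1$ degrees of freedom. The same holds for centred stable innovations of any index in $(1,2]$.

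*Example 2.* In the same model, let $p(z)=c|z|^{-5/2}(2+\sin\log|z|)$ for large $|z|$. This law belongs to no domain of attraction. Its tail is of exact order $a^{-3/2}$, so (C) holds and the same conclusion applies.

Now take $\sigma$ constant and $p(z)=c/(z\log|z|)^2$ for large $|z|$. The mean exists, but the ratio in (C) grows like $\log a$, and part iii) applies with $h=T^{-1/5}$.

*Example 3.* Let $\{\varepsilon_t\}$ be any nondegenerate stationary sequence with mean zero, independent of $\{Y_t\}$. Suppose that the pairs $(Y_0,Y_l)$, $l\ge1$, have uniformly bounded densities. Then (B2) is trivial, and (B3) follows from the Cauchy–Schwarz inequality. These two assumptions therefore allow every such error law, require no Markov structure, and permit large errors to occur in clusters.

## 4. Conclusions

Under (B1)–(B6), consistency of the local bootstrap is governed by the ratio $b/h$ and the tail condition (C), in the sense of Theorem 2.1. Asymptotic normality plays no part. The proof of part iii) locates the obstruction when (C) fails: the centring value $\hat g_b(x)$ is too noisy, even though it uses a much wider window than $\hat g_h(x)$.

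The results concern a fixed point and nonrandom bandwidths. We do not claim that the mixing rates in (B6) are optimal, and part iii) does not exclude consistency for particular choices of $b$.

## 5. Proofs

Lemmas 5.1–5.3 show that sums over a small window behave like sums of independent terms. Lemma 5.4 matches the bootstrap law with the sampling law up to a random shift $\Delta_T$. Parts i) and iii) then reduce to deciding whether $\Delta_T$ vanishes. Part ii) rests on Lemma 5.5, which follows the proof of the theorem.

Throughout, (B1)–(B6) are assumed, $T$ is large, and $C,c$ denote positive constants. All lemmas hold along subsequences as well. We write

$$N=Tb^m,\qquad w_t=K((x-Y_t)/h),\qquad W=\sum_{t=1}^Tw_t,\qquad\bar w=EW\sim nf(x).$$

We use Davydov's inequality (Doukhan (1994), Section 1.2.2). If complex variables $\xi$ and $\eta$ depend on the pairs with $t\le0$ and $t\ge l$ respectively, and $1/p+1/p'<1$ with $p,p'\in(1,\infty]$, then

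$$|E\xi\eta-E\xi E\eta|\le C\alpha(l)^{1-1/p-1/p'}\|\xi\|_p\|\eta\|_{p'}.\tag{5.1}$$

We first collect some properties of $D$. The function $a^2D(a)$ is nondecreasing. Hence $D(a)\ge c/a^2$ for $a\ge1$, $D(a/M)\le M^2D(a)$ for $M\ge1$, and $a(v)/\sqrt v$ is nondecreasing. By Fubini's theorem,

$$\Lambda(a):=\int_a^\infty D(u)\,du=aD(a)+2E_x(|\varepsilon|-a)_+,$$

which tends to zero as $a\to\infty$. So (C) is equivalent to $\Lambda(a)\le\gamma^{-1}aD(a)$ for all $a\ge1$ and some $\gamma>0$. In that case $a^\gamma\Lambda(a)$ is nonincreasing on $[1,\infty)$. Thus, under (C),

$$MaD(Ma)\le\Lambda(Ma)\le CM^{-\gamma}aD(a),\qquad a,M\ge1.\tag{5.2}$$

Whether or not (C) holds, the inequality $1-(\sin z)/z\ge c\min(z^2,1)$ gives

$$E_y\min(\varepsilon^2/a^2,1)\le Ca\int_0^{1/a}(1-\operatorname{Re}\chi_y(u))\,du.$$

By (B2), the integrand is at most $3D(1/u)\le3D(a)$ for $y$ near $x$ and $a$ large. After shrinking $\mathcal U$, the left side is therefore at most $CD(a)$ for all $y\in\mathcal U$ and $a\ge1$. For such $y$ and $a$, and cubes $Q\subset\mathcal U$ of radius $r$, it follows that

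$$\begin{gathered}P_y(|\varepsilon|>a)\le CD(a),\qquad E_y|\varepsilon|1\{|\varepsilon|>a\}\le C\Lambda(a),\\ Ee_0(Q,a)^2\le Cr^mD(a),\qquad Ee_0(Q,a)\le Cr^mD(a)^{1/2}.\end{gathered}\tag{5.3}$$

From now on all cubes lie in $\mathcal U$ and have sufficiently small radius. Let $c_l(Q,a)$ be the supremum of the left side of (5.1) over $|\xi|\le e_0(Q,a)$ and $|\eta|\le e_l(Q,a)$.

**LEMMA 5.1.** *There are integers $q=q_T\le L=L_T\le T$ with $q/L\to0$, numbers $\theta_T\to0$, and a function $\omega$ with $\omega(r)\to0$ as $r\to0$, such that $(T/L)\alpha(q)\le\theta_T^2$ and*

$$\sum_{1\le l<L}c_l(Q,a)\le r^mD(a)\{\omega(r)+\theta_T(r/h)^m\}$$

*for all $a\ge1$ and all cubes $Q$ of radius $r$.*

PROOF. By (5.3), $c_l\le r^mD(a)\{\psi_l(r)+Cr^m\}$. With $\omega_0=\sum_{l<l_0}\psi_l$, (B3) therefore gives

$$\sum_{l\le k}c_l\le r^mD(a)\{\omega_0(r)+Ckr^m\}.\tag{5.4}$$

Under (B6) a), let $\delta_T\to0$ so slowly that $\delta_T^2h^{-m}\to\infty$ and $\delta_T^{-1}n\alpha(\lceil\delta_T^2h^{-m}\rceil)\to0$. Take $L=\lceil\delta_Th^{-m}\rceil$ and $q=\lceil\delta_T^2h^{-m}\rceil$. Then $(T/L)\alpha(q)\to0$, and (5.4) gives the claim.

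Under (B6) b), take $L=T$ and $q=\lceil\sqrt T\rceil$. We split the lags as in Robinson (1983). With $\tau=1-2/s$, (5.1) gives

$$c_l\le C\alpha(l)^\tau r^{2m/s}a^{-2}\le C\alpha(l)^\tau r^{-m\tau}r^mD(a).$$

Also, $\sum_{l>k}\alpha(l)^\tau=o(k^{-\tau})$. Use these bounds for $l>\delta r^{-m}$ and (5.4) for the other lags. For each $\delta>0$ we obtain $\sum_lc_l\le r^mD(a)\{C\delta+o(1)\}$ as $r\to0$, uniformly in $Q$ and $a$. Since $\delta$ is arbitrary, the claim follows. ∎

**LEMMA 5.2.** *Let $Q$ have radius $r$, let $a\ge1$, and let $\eta_t=\eta(Y_t,Z_t)$ be real. Put $S=\sum_{t=1}^T(\eta_t-E\eta_t)$ and $\sigma^2=Tr^mD(a)\{1+\theta_T(r/h)^m\}$.*

i) *If $|\eta_t|\le e_t(Q,a)$, then $E(|S|-z\sigma)_+\le C\sigma(z^{-1}+\theta_T)$ for all $z>0$. In particular, $E|S|\le C\sigma$.*

ii) *If* (C) *holds and $|\eta_t|\le1\{Y_t\in Q\}(1+|\varepsilon_t|)/a$, then for all $z>0$ and $M\ge1$,*

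$$E(|S|-2Mz\sigma)_+\le CM\sigma(z^{-1}+\theta_T)+CM^{-\gamma}Tr^mD(a).$$

PROOF. i) Cut $\{1,\dots,T\}$ into at most $2T/L$ consecutive blocks of length $L$, the last possibly shorter. By (5.3) and Lemma 5.1, each centred block sum $V$ satisfies $EV^2\le C\sigma^2L/T$.

Let $d=z\sigma/2$ and $F(u)=(u^2+d^2)^{1/2}-d$. Then $F(0)=0$, $F(u)\ge(|u|-d)_+$, $|F'|\le1$ and $F''\le1/d$. Add the odd-numbered blocks one at a time. If $S'$ is the sum so far and $V$ is the next block sum, Taylor's formula and (5.1) give

$$EF(S'+V)-EF(S')\le E[F'(S')V]+\frac{EV^2}{2d}\le C\alpha(q)^{1/2}\|V\|_2+\frac{EV^2}{2d}.$$

These increments sum to at most $C\sigma(\theta_T+z^{-1})$. The even-numbered blocks are treated in the same way, and adding the two bounds proves i).

ii) The variable $\eta_t1\{|\varepsilon_t|\le Ma\}$ is bounded in modulus by $2Me_t(Q,a)$, so i) applies to it after rescaling. By (5.3), the rest of $S$ has $L^1$ norm at most $CTr^m\Lambda(Ma)/a$. Now use (5.2). ∎

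Taking $a=1$ in part i), we get, for a function $J$ supported in a cube of radius $r=O(h)$,

$$E\Big|\sum_t\{J(Y_t)-EJ(Y_t)\}\Big|\le C(Tr^m)^{1/2}\sup|J|.\tag{5.5}$$

In particular, $W/\bar w=1+O_P(n^{-1/2})$.

**LEMMA 5.3.** *Let $r=r_T\to0$ and $a=a_T\ge1$ satisfy $\theta_T(r/h)^m\to0$ and $Tr^mD(a)=O(1)$.*

i) *If $\xi_t=\xi^{(T)}(Y_t,Z_t)$ is real and $\min(|\xi_t|,1)\le Ce_t(Q_r,a)$, then*

$$E\exp\Big(i\sum_{t=1}^T\xi_t\Big)=\exp\{TE(e^{i\xi_0}-1)\}+o(1).$$

ii) *Let $a\to\infty$. Let the functions $J_T$ be uniformly Lipschitz, vanish outside $[-1,1]^m$ and satisfy $\liminf_T\sup|J_T|>0$. Put $S=a^{-1}\sum_tJ_T((Y_t-x)/r)\varepsilon_t$. For each $u\ne0$,*

$$Ee^{iuS}=\exp\Big[Tr^m\int\{\chi_x(uJ_T(v)/a)-1\}f(x+rv)\,dv\Big]+o(1),\tag{5.6}$$

$$|Ee^{iuS}|\le\exp\{-cTr^mD(a/|u|)\}+o(1),\tag{5.7}$$

*where $c$ does not depend on $u$.*

PROOF. i) We combine blocking with the telescoping used in the Lindeberg method for dependent variables; cf. Bardet *et al.* (2008). Put $\zeta_t=e^{i\xi_t}-1$, $\lambda=Ee^{i\xi_0}$ and $S_k=\xi_1+\dots+\xi_k$. Then $|\zeta_t|\le Ce_t(Q_r,a)$ and

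$$e^{iS_{k-1}}=1+\sum_{t<k}e^{iS_{t-1}}\zeta_t.$$

Taking covariances with $\zeta_k$ and using Lemma 5.1, we find that, uniformly in $k\le L$,

$$|Ee^{iS_k}-\lambda Ee^{iS_{k-1}}|\le C\sum_{l<L}c_l(Q_r,a)=o(1/T).$$

Hence $Ee^{iS_k}=\lambda^k+o(k/T)$ uniformly in $k\le L$.

Divide $\{1,\dots,T\}$ into alternating blocks of lengths $L$ and $q$, the last possibly incomplete. Let $S'$ and $S''$ be the sums over the long and the short blocks, with $T'$ and $T''$ terms. Then $T''\le Tq/L=o(T)$. By (5.1), factorizing either characteristic function over its blocks costs $O((T/L)\alpha(q))=o(1)$. Thus

$$Ee^{iS'}=\lambda^{T'}+o(1),\qquad Ee^{iS''}=\lambda^{T''}+o(1).$$

Since $1-|\lambda|^2\le E|\zeta_0|^2=O(1/T)$, we have $|\lambda|^{T''}\to1$. The variance of $e^{iS''}$ therefore tends to zero, and $Ee^{i(S'+S'')}=\lambda^T+o(1)$. Finally, by (5.3),

$$|\lambda^T-e^{T(\lambda-1)}|\le T|\lambda-1|^2\le CTr^{2m}D(a)\to0.$$

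ii) Part i) gives (5.6) with $\chi_{x+rv}$ in place of $\chi_x$. By (B2), the two exponents differ by $o(Tr^mD(a))=o(1)$. This proves (5.6).

There are $\delta>0$ and a cube of fixed size on which $|J_T|\ge\delta$. On any line parallel to the first axis that meets this cube, $|J_T|$ takes all values in $[0,\delta]$. The Lipschitz bound then gives, for all real $z$,

$$\int(1-\cos zJ_T(v))\,dv_1\ge c\int_0^\delta(1-\cos zw)\,dw\ge c\min(z^2,1).$$

Integrate over these lines, put $z=u\varepsilon/a$ and apply $E_x$. The real part of the exponent in (5.6) is then seen to be at most $-cTr^mD(a/|u|)$. ∎

Two further tools are needed. The first is the argument behind the Koksma–Hlawka inequality (Hlawka (1961)). Let $Q$ be a cube of radius $b$ with lower corner $y^0$. Let $H$ be a linear combination of products of Lipschitz functions of one variable. For $\mathcal S\subset\{1,\dots,m\}$, let $\partial_{\mathcal S}$ differentiate once in each coordinate in $\mathcal S$. For $y\in Q$,

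$$H(y)=\sum_{\mathcal S}\int\partial_{\mathcal S}H(v_{\mathcal S},y^0_{\mathcal S^c})\,1\{v_{\mathcal S}\le y_{\mathcal S}\}\,dv_{\mathcal S}.$$

Each integral is over the corresponding face of $Q$, and the empty set contributes $H(y^0)$. Put $V_Q(H)=\sum_{\mathcal S}\int|\partial_{\mathcal S}H(v_{\mathcal S},y^0_{\mathcal S^c})|\,dv_{\mathcal S}$. For a finite signed measure $\nu$ on $Q$, let $\|\nu\|$ be the supremum of $|\nu(R)|$ over rectangles $R\subset Q$ with sides parallel to the axes. Then

$$\sup_Q|H|\le V_Q(H),\qquad\Big|\int H\,d\nu\Big|\le V_Q(H)\|\nu\|.\tag{5.8}$$

Note that $V_Q(H)$ is a sum of $2^m$ averages of the quantities $(2b)^{|\mathcal S|}|\partial_{\mathcal S}H|$. By (B4), every $\partial_{\mathcal S}K$ is bounded.

The second tool concerns the bias. Let $a\ge a(n)$. For a nonrandom function $H$, put $\beta(H)=a^{-1}TE[w_0\{H(Y_0)-H(x)\}]$. If $H=H_T$ is bounded in $C^2$ near $x$, then

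$$|\beta(H)|\le C\frac{nh^2}a\|H\|_{C^2}\le C\|H\|_{C^2},\qquad\frac1a\sum_tw_t\{H(Y_t)-H(x)\}=\beta(H)+o_P(1).\tag{5.9}$$

The bound follows from Taylor's formula, the symmetry of $K$ and the Lipschitz continuity of $f$. The second relation follows from (5.5).

Define

$$g_b(y)=\frac{\int K(v)(fg)(y+bv)\,dv}{\int K(v)f(y+bv)\,dv}.$$

Then $g_b\to g$ in $C^2$ near $x$. By linearity and (5.9), $\beta(g_b)-\beta(g)\to0$.

**LEMMA 5.4.** *Let $b/h\to\infty$, and let $a=a_T\ge a(n)$ satisfy*

$$\lim_{M\to\infty}\limsup_{T\to\infty}nD(Ma)=0.\tag{5.10}$$

*There are constants $\kappa_T$ such that, with*

$$R_T=\frac{\bar w}a\{\hat g_h(x)-g(x)\}-\kappa_T,\qquad R_T^*=\frac{\bar w}a\{\hat g_h^*(x)-g_b(x)\}-\kappa_T,$$

*the sequence $R_T$ is tight and $E^*e^{iuR_T^*}-Ee^{iuR_T}\to0$ in probability for every $u$. Moreover, $|Ee^{iuR_T}|\le\exp\{-cnD(a/|u|)\}+o(1)$ for $u\ne0$, and*

$$\Delta_T:=\frac{\bar w}a\{\hat g_b(x)-g_b(x)\}=(1+o_P(1))\frac n{Na}\sum_tK\Big(\frac{x-Y_t}b\Big)\varepsilon_t+o_P(1).\tag{5.11}$$

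PROOF. Note that $D(a)\le1/n$ and $a\ge c\sqrt n$. For bootstrap variables, $o_P$ refers to the joint law of the data and the resampling.

*Step 1: averages over the resampling window.* For $\eta_t=\eta(Y_t,Z_t)$, put

$$G_y[\eta]=\frac1N\sum_tK\Big(\frac{y-Y_t}b\Big)\eta_t,\qquad\hat E_y[\eta]=\frac{G_y[\eta]}{G_y[1]},\qquad\bar E_y[\eta]=\frac{EG_y[\eta]}{EG_y[1]}.$$

Thus $E^*\eta_{I_j}=\hat E_{Y_j}[\eta]$. Suppose that $|\eta_t|\le e_t(Q_{2b},a')$ on $\{Y_t\in Q_{2b}\}$, for some $a'\ge1$. Apply Lemma 5.2 i) to each $b^{|\mathcal S|}\partial_{\mathcal S}G_y[\eta]$ and use (5.8). This gives

$$E\sup_{y\in Q_b}|G_y[\eta]-EG_y[\eta]|\le C\Big(\frac{D(a')}n\Big)^{1/2}\Big(\frac nN+\theta_T\Big)^{1/2}.\tag{5.12}$$

The last factor tends to zero. Taking $a'=1$, we get $G_y[1]=EG_y[1]+o_P(n^{-1/2})$ uniformly on $Q_b$, while $EG_y[1]\to f(x)$ uniformly. So the bootstrap statistic is defined with probability tending to one, and

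$$|\hat E_y[\eta]-\bar E_y[\eta]|\le O_P(1)|G_y[\eta]-EG_y[\eta]|+o_P(n^{-1/2})|\bar E_y[\eta]|.\tag{5.13}$$

The stochastic order terms depend on neither $y\in Q_b$ nor $\eta$. In particular,

$$\sup_{y\in Q_b}|\hat E_y[g(Y)]-g_b(y)|=o_P(n^{-1/2}).\tag{5.14}$$

Since $\hat g_b(x)=\hat E_x[g(Y)]+\hat E_x[\varepsilon]$, this proves (5.11).

*Step 2: a single resampled error.* We show that, for fixed $v_0$,

$$\sup_{y\in Q_b,\,|v|\le v_0}|\hat E_y[e^{iv\varepsilon/a}]-\chi_x(v/a)|=o_P(1/n).\tag{5.15}$$

By (B2), this holds with $\bar E_y$ in place of $\hat E_y$. To compare the two, fix $M\ge1$, let $\varepsilon'=\varepsilon1\{|\varepsilon|\le Ma\}$, and write

$$\eta^{(v)}=e^{iv\varepsilon'/a}-1=\int_0^v\frac{i\varepsilon'}ae^{iw\varepsilon'/a}\,dw.$$

The integrand is bounded in modulus by $M\min((1+|\varepsilon|)/a,1)$. Apply (5.12), with $a'=a$, to its real and imaginary parts, and integrate over $|w|\le v_0$. This yields

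$$\sup_{y,v}|G_y[\eta^{(v)}]-EG_y[\eta^{(v)}]|=o_P(1/n).$$

By (5.3), $\bar E_y[\eta^{(v)}]=O(n^{-1/2})$ uniformly. So (5.13) gives $\sup_{y,v}|\hat E_y[\eta^{(v)}]-\bar E_y[\eta^{(v)}]|=o_P(1/n)$.

Replacing $\varepsilon'$ by $\varepsilon$ changes $\bar E_y$ by at most $CD(Ma)$. On the event $\inf_{Q_b}G_y[1]\ge f(x)/2$, it changes $\hat E_y$ by at most

$$\frac CN\sum_t1\{Y_t\in Q_{2b},\,|\varepsilon_t|>Ma\},$$

whose mean is at most $CD(Ma)$. Letting $T\to\infty$ and then $M\to\infty$, we obtain (5.15) from (5.10).

*Step 3: the sums of errors.* Put $S=a^{-1}\sum_jw_j\varepsilon_j$ and $S^*=a^{-1}\sum_jw_j\varepsilon_{I_j}$. Let $z_j=\chi_x(uw_j/a)-1$. Since $\chi_x'(0)=0$, the $z_j$ have a nonrandom bound of order $o(1/a)=o(n^{-1/2})$. Only $O_P(n)$ weights are nonzero. Hence

$$E^*e^{iuS^*}=\prod_j(1+z_j)+o_P(1)=\exp\Big(\sum_jz_j\Big)+o_P(1)=\exp(TEz_1)+o_P(1).$$

The first equality uses (5.15), the second $\sum_j|z_j|^2=o_P(1)$, and the third (5.5). By (5.6), with $r=h$ and $J_T=K$,

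$$E^*e^{iuS^*}=Ee^{iuS}+o_P(1).\tag{5.16}$$

Let $\kappa_T=a^{-1}TE[w_0\varepsilon_01\{|\varepsilon_0|\le a\}]$. Since $E_y\varepsilon=0$, (5.3) gives $|\kappa_T|\le Cn\Lambda(a)/a=o(\sqrt n)$.

The part of $S$ with $|\varepsilon_j|\le a$ is $\kappa_T+O_P(1)$, by Lemma 5.2 i). The part with $a<|\varepsilon_j|\le Ma$ has $L^1$ norm at most $CM$. The rest is nonzero with probability at most $CnD(Ma)$. So $S-\kappa_T$ is tight. By (5.16) and the continuity theorem, so is $S^*-\kappa_T$.

*Step 4: bias and denominators.* By (5.9),

$$\frac Wa\{\hat g_h(x)-g(x)\}=S+\beta(g)+o_P(1).$$

The sum $a^{-1}\sum_jw_j\{g(Y_{I_j})-g_b(x)\}$ has conditional variance $O_P(nb^2/a^2)=o_P(1)$. By (5.14) and (5.9), its conditional mean is $\beta(g_b)+o_P(1)$. Therefore

$$\frac Wa\{\hat g_h^*(x)-g_b(x)\}=S^*+\beta(g)+o_P(1).$$

Both displayed quantities are $o_P(\sqrt n)$, so replacing $W$ by $\bar w$ changes them by $o_P(1)$. Since $\beta(g)=O(1)$, the remaining assertions follow from Step 3 and (5.7). ∎

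**PROOF OF THEOREM 2.1.** In the situation of Lemma 5.4, with probability tending to one,

$$d_T=\sup_z|P^*(R_T^*-\Delta_T\le z)-P(R_T\le z)|.\tag{5.17}$$

By that lemma and the continuity theorem, every subsequence has a further subsequence along which, for some nonrandom law $\mu$,

$$\mathcal L(R_T)\Rightarrow\mu\qquad\text{and}\qquad\mathcal L^*(R_T^*)\Rightarrow\mu\quad\text{almost surely}.\tag{5.18}$$

*Part* i). Take $a=a(n)$. By (5.2), $nD(Ma)\le C/M$, so Lemma 5.4 applies. Lemma 5.2 ii), with $z=1$, gives

$$\frac n{Na}E\Big|\sum_tK\Big(\frac{x-Y_t}b\Big)\varepsilon_t\Big|\le CM\Big(\frac nN+\theta_T\Big)^{1/2}+CM^{-\gamma}.$$

Let $T\to\infty$ and then $M\to\infty$. By (5.11), $\Delta_T\to0$ in probability.

For fixed $|u|\ge1$ and large $T$, (5.2) also gives $nD(a/|u|)\ge c|u|$. The characteristic function of any $\mu$ in (5.18) is thus bounded in modulus by $e^{-c|u|}$ for $|u|\ge1$. Hence $\mu$ has a density. Pólya's theorem and (5.17) now show that $d_T\to0$ in probability.

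Finally, $|\kappa_T|\le Cn\Lambda(a)/a=O(1)$ under (C), and $\bar w/n\to f(x)$. This gives the second assertion.

*Part* iii). We use a construction of the Pólya peak type; cf. Bingham *et al.* (1987), Section 2.5. We claim that for each integer $k\ge2$ there are arbitrarily large $A$ with

$$uD(u)\le2AD(A)\qquad\text{for }A/k\le u\le A.\tag{5.19}$$

Define $\tau>0$ by $k^\tau=2$, and let $F(u)=u^{1+\tau}D(u)$. Suppose that $F(u_2)\le k^{1+\tau}F(u_1)$ whenever $u_1<u_2$ are large. Integration then gives $\Lambda(a)=O(aD(a))$, which is (C). So there are arbitrarily large $u_1<u_2$ with $F(u_2)>k^{1+\tau}F(u_1)$.

Let $A$ maximize $F$ on $[u_1,u_2]$. Since $D$ is nonincreasing, $A>ku_1$. Thus $F(u)\le F(A)$ on $[A/k,A]$, which implies (5.19).

Choose such an $A=A_k$, and let $T_k$ be the largest $T$ with $kTh_T^mD(A_k)\le1/2$. Since $h$ is nonincreasing, $Th_T^m$ at most doubles when $T$ increases by one. Hence, at $T=T_k$,

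$$1/4<knD(A_k)\le1/2.$$

By taking the $A_k$ large enough, we ensure that the $T_k$ increase strictly and that $\theta_{T_k}$ and $h_{T_k}^m$ are at most $k^{-2}$. Put $b=k^{1/m}h$ at $T=T_k$, and $b=\sqrt h$ for all other $T$. Then $b\to0$ and $b/h\to\infty$.

Work along $T_k$, with $a=A_k/k$. By (5.19), $nD(Ma)\le1/M$ for $1\le M\le k$. Thus $a\ge a(n)$ and (5.10) holds. Since $N=kn$, (5.11) becomes

$$\Delta_T=(1+o_P(1))\tilde S+o_P(1),\qquad\tilde S=\frac1{A_k}\sum_tK\Big(\frac{x-Y_t}b\Big)\varepsilon_t.$$

We have $\theta_T(b/h)^m\le1/k$ and $1/4<ND(A_k)\le1/2$. So (5.7) gives $\limsup|Ee^{i\tilde S}|<1$. Consequently $\Delta_T$ does not tend to zero in probability along any subsequence of $T_k$.

Suppose that $d_T\to0$ in probability. Along a subsequence of $T_k$, (5.18) holds and $d_T\to0$ almost surely. By (5.17), both $\mathcal L^*(R_T^*)$ and its translate by $-\Delta_T$ then converge to $\mu$. No probability law is invariant under a nonzero translation, so $\Delta_T\to0$ almost surely. This is a contradiction.

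*Part* ii). Suppose that $b/h$ does not tend to infinity. Pass to a subsequence along which $b/h\to\rho<\infty$ and $N$ converges in $[0,\infty]$.

If the limit of $N$ is finite, apply Lemma 5.3 i) with $a=1$ and $\xi_t=u1\{Y_t\in Q_b\}$. The number of regressors in $Q_b$ has a Poisson limit with finite, possibly zero, mean. So $W_b(x)=0$, and hence $d_T=1$, with probability bounded away from zero. This contradicts consistency.

Now let $N\to\infty$ and $a=a(n)$. By Lemma 5.2 ii) and (5.9), $\bar w\{\hat g_h(x)-g(x)\}/a$ is tight. We may assume that its law converges to some $\mu$. Since $d_T\to0$ and $W/\bar w\to1$, the conditional law of $W\{\hat g_h^*(x)-\hat g_b(x)\}/a$ converges weakly in probability to $\mu$.

By Lemma 5.5 below, the conditional variance of this statistic is $O_P(1)$. A mean and a median differ by at most a standard deviation, so its conditional second moment is also $O_P(1)$. By truncation, $\mu$ has a finite second moment, and the conditional mean converges in probability to $\int z\,d\mu(z)$. This contradicts the second assertion of Lemma 5.5. ∎

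**LEMMA 5.5.** *Assume* (C), *$K(0)>0$, $b/h\to\rho<\infty$ and $N\to\infty$. Let $B_T^*$ and $V_T^*$ be the conditional mean and variance of $W\{\hat g^*_h(x)-\hat g_b(x)\}/a(n)$. Then $V_T^*=O_P(1)$, and $B_T^*$ does not converge in probability to a constant.*

PROOF. Write $a=a(n)$, $A=a(N)$ and

$$\tau_T=\frac{Na}{nA}=\frac{aD(a)}{AD(A)}.$$

If $N\le n$, then $a/A\ge(n/N)^{1/2}$, and (5.2) gives $\tau_T\le C(N/n)^{\gamma/2}$. If $N>n$, then $\tau_T\le N/n$. Thus $\tau_T=O(1)$, and $\tau_T\to0$ if $\rho=0$. By (B5), $Nh^2/A=\tau_Tnh^2/a=O(1)$.

*Step 1: the variance.* We use a covering argument as in Devroye and Wagner (1980). Since $K(0)>0$, a cube $Q$ of radius $b$ splits into boundedly many cells within each of which $K((y-y')/b)\ge c$. Therefore

$$\sum_{j:\,Y_j\in Q}\frac1{W_b(Y_j)}\le C.\tag{5.20}$$

In particular, $\sum_jP^*(I_j=t)\le C$ for each $t$, and so

$$V_T^*\le Ca^{-2}\sum_t1\{Y_t\in Q_{h+b}\}(1+|\varepsilon_t|)^2.$$

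By (5.3), the terms with $|\varepsilon_t|\le Ma$ have total mean at most $CM^2$. Other terms occur with probability at most $CnD(Ma)\le C/M$. Hence $V_T^*=O_P(1)$.

*Step 2: decomposition of the mean.* Let $\ell(y)=g(x)+\nabla g(x)\cdot(y-x)$ and

$$H(y)=\frac1A\sum_tK\Big(\frac{y-Y_t}b\Big)\{Z_t-\ell(y)\}.$$

Then $\hat g_b=\ell+AH/W_b$. Since $B_T^*=a^{-1}\sum_jw_j\{\hat g_b(Y_j)-\hat g_b(x)\}$, (5.9) gives

$$\tau_TB_T^*=\frac Nn\sum_j\frac{w_jH(Y_j)}{W_b(Y_j)}-\frac{NW}{nW_b(x)}H(x)+\tau_T\beta(\ell)+o_P(1).\tag{5.21}$$

Cover $Q_h$ by $O(n/N)$ disjoint half-open cubes $Q$ of radius $b$, each meeting $Q_h$. We claim that

$$\lim_{z\to\infty}\limsup_{T\to\infty}\max_QE(V_Q(H)-z)_+=0.\tag{5.22}$$

Each $b^{|\mathcal S|}\partial_{\mathcal S}H(y)$ is a sum of terms bounded by $C1\{Y_t\in Q_b(y)\}(1+|\varepsilon_t|)/A$. To bound its mean, write

$$Z_t-\ell(y)=\varepsilon_t+(g-\ell)(Y_t)+\nabla g(x)\cdot(Y_t-y).$$

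The first term contributes zero, and the second $O(Nh^2/A)$. The third contributes $-(Tb/A)E[(\partial_{\mathcal S}\tilde K)((y-Y_0)/b)]$, where $\tilde K(v)=K(v)\nabla g(x)\cdot v$. We have $\int\partial_{\mathcal S}\tilde K=0$, by symmetry if $\mathcal S$ is empty and by compact support otherwise. Since $f$ is Lipschitz, the third contribution is $O(Nb^2/A)$.

The means are thus uniformly bounded. Apply Lemma 5.2 ii) at scale $A$, using $ND(A)=1$ and choosing first $M$ and then $z$ large. This proves the analogue of (5.22) for $|b^{|\mathcal S|}\partial_{\mathcal S}H(y)|$, uniformly in $y$. Jensen's inequality then gives (5.22).

In particular, $H(x)=O_P(1)$. By (5.5), $NW/(nW_b(x))\to1$ in probability.

*Step 3: removal of the random weights.* On each $Q$ define

$$\nu_Q=\sum_{j:\,Y_j\in Q}\frac{w_j}{W_b(Y_j)}\delta_{Y_j}-b^{-m}K\Big(\frac{y-x}h\Big)1_Q(y)\,dy.$$

By (5.20), $\|\nu_Q\|\le C$. By (5.5) and (5.8), uniformly in $Q$ and in rectangles $R\subset Q$,

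$$E\sup_{y\in Q}|W_b(y)/N-f(x)|\le C(N^{-1/2}+h),$$

$$E\Big|\frac1N\sum_{j:\,Y_j\in R}w_j-f(x)b^{-m}\int_RK\Big(\frac{y-x}h\Big)dy\Big|\le C(N^{-1/2}+h).$$

The second line compares two positive measures, one of which has density at most $Cb^{-m}$. Approximating $R$ from inside and outside on a finite grid therefore makes the convergence uniform over $R$. Together with $\|\nu_Q\|\le C$, this gives $\max_QE\|\nu_Q\|\to0$.

By (5.8), for every $z>0$,

$$E\Big|\int H\,d\nu_Q\Big|\le zE\|\nu_Q\|+CE(V_Q(H)-z)_+.$$

By (5.22), the left side tends to zero uniformly in $Q$. Summing over the $O(n/N)$ cubes, we see that the first term on the right of (5.21) equals $\int K(v)H(x+hv)\,dv+o_P(1)$.

Let $H_0(y)=A^{-1}\sum_tK((y-Y_t)/b)\varepsilon_t$. By (5.5), $H(y)-H_0(y)$ differs from its mean by $O(h\sqrt N/A)=o(1)$ in $L^1$, uniformly on $Q_h$. Hence, for some constants $\kappa_T'$,

$$\tau_TB_T^*=\Gamma_T+\kappa'_T+o_P(1),\qquad\Gamma_T=\int K(v)H_0(x+hv)\,dv-H_0(x).$$

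If $B_T^*$ converged in probability to a constant, we would have $|Ee^{i\Gamma_T}|\to1$.

*Step 4: $\Gamma_T$ remains random.* Suppose first that $\rho=0$. The integral in $\Gamma_T$ is a weighted sum of the $\varepsilon_t$. Its weights are functions of $Y_t$ that are bounded by $CN/(nA)=C\tau_T/a$ and vanish outside $Q_{h+b}$. By Lemma 5.2 ii), its $L^1$ norm is $O(\tau_T)=o(1)$. Applying (5.7) to $H_0(x)$ gives $\limsup|Ee^{i\Gamma_T}|<1$.

If $\rho>0$, then $\Gamma_T=A^{-1}\sum_tJ_T((Y_t-x)/b)\varepsilon_t$, where

$$J_T(z)=\int K(v)K(z-hv/b)\,dv-K(z).$$

These functions are uniformly Lipschitz and supported in a fixed cube. Moreover,

$$\int z_1^2J_T(z)\,dz=(h/b)^2\int v_1^2K(v)\,dv,$$

so $\liminf_T\sup|J_T|>0$. Now (5.7), with $r$ a fixed multiple of $b$, again gives $\limsup|Ee^{i\Gamma_T}|<1$. ∎

**PROOF OF COROLLARY 2.1.** Let $F_T$ be the distribution function of $\hat g_h(x)-g(x)$. By the second assertion of Theorem 2.1 i), its largest jump tends to zero. So $F_T(\hat g_h(x)-g(x))$ is asymptotically uniform on $[0,1]$. Since $d_T\to0$ in probability, the same holds with $F_T$ replaced by the bootstrap distribution function or by its left-continuous version. This gives the stated coverage. ∎

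## REFERENCES

Arcones, M. A. and Giné, E. (1989). The bootstrap of the mean with arbitrary bootstrap sample size, *Ann. Inst. H. Poincaré Probab. Statist.*, **25**, 457–481.

Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case, *Ann. Statist.*, **15**, 724–731.

Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications, *ESAIM Probab. Statist.*, **12**, 154–172.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*, Cambridge University Press, Cambridge.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø. and Zanelli, E. (2026). Improved inference for nonparametric regression and regression-discontinuity designs, arXiv:2512.00566.

del Barrio, E., Cuesta-Albertos, J. A. and Matrán, C. (2002). Asymptotic stability of the bootstrap sample mean, *Stochastic Process. Appl.*, **97**, 289–306.

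Devroye, L. P. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation, *Ann. Statist.*, **8**, 231–239.

Doukhan, P. (1994). *Mixing: Properties and Examples*, Lecture Notes in Statist., No. 85, Springer, New York.

Feller, W. (1967). On regular variation and local limit theorems, *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. II, Part 1, 373–388.

Franke, J., Kreiss, J.-P. and Mammen, E. (2002). Bootstrap of kernel smoothing in nonlinear time series, *Bernoulli*, **8**, 1–37.

Hall, P., Peng, L. and Yao, Q. (2002). Prediction and nonparametric estimation for time series with heavy tails, *J. Time Ser. Anal.*, **23**, 313–331.

Härdle, W. and Marron, J. S. (1991). Bootstrap simultaneous error bars for nonparametric regression, *Ann. Statist.*, **19**, 778–796.

Hlawka, E. (1961). Funktionen von beschränkter Variation in der Theorie der Gleichverteilung, *Ann. Mat. Pura Appl.*, **54**, 325–333.

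Knight, K. (1989). On the bootstrap of the sample mean in the infinite variance case, *Ann. Statist.*, **17**, 1168–1175.

Krebs, J. T. N. (2018). The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions, arXiv:1806.10196.

Neumann, M. H. and Kreiss, J.-P. (1998). Regression-type inference in nonparametric autoregression, *Ann. Statist.*, **26**, 1570–1613.

Paparoditis, E. and Politis, D. N. (2000). The local bootstrap for kernel estimators under general dependence conditions, *Ann. Inst. Statist. Math.*, **52**, 139–159.

Robinson, P. M. (1983). Nonparametric estimators for time series, *J. Time Ser. Anal.*, **4**, 185–207.

Shi, S. G. (1991). Local bootstrap, *Ann. Inst. Statist. Math.*, **43**, 667–676.
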